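# Linear Stability of Generic Multi-rate Variational Integrators and Attitude Estimators for Most Small Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational schemes are considered in which each term of the potential energy is sampled on its own periodic clock. They include asynchronous variational integrators, and the attitude estimator obtained by applying the Lagrange-d'Alembert principle directly to unsynchronized direction measurements. Resonances between the clocks have been conjectured to make a dense set of sampling periods unstable. It is proved here that most small sampling periods are stable for all time. The result holds for any finite number of clocks and degrees of freedom, for every splitting of a positive definite quadratic potential into quadratic terms, and for almost every diagonal mass matrix. On a set of periods of density one at the origin, the relative energy error stays uniformly small, and arbitrarily weak dissipation gives exponential decay. For almost all sensor weights and noise-free measurements of non-collinear directions, the attitude estimator is consequently locally exponentially stable under arbitrarily weak dissipation on such a set. The proof rests on a counting estimate for chains of small divisors whose exponent does not deteriorate with the number of clocks.

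## 1. Introduction

Direction sensors on a vehicle seldom share a clock. Variational attitude estimators treat the error in these directions, measured by Wahba's cost function [18], as a potential energy, and remove that energy through a dissipation term. In continuous time any positive dissipation gives asymptotic stability [11]. Bhatt, Sanyal and Sukumar [3] point out that such guarantees do not automatically survive discretization. They treat integer, non-integer and time-varying relations between sampling rates by propagating old measurements to a common time grid. Wang and Tayebi [19] use one predictor per sensor and obtain globally convergent, non-variational observers.

One can instead let each measurement enter the action at the instant at which it is taken. The estimation error then evolves as an asynchronous variational integrator (AVI). These integrators were introduced by Lew, Marsden, Ortiz and West [13] within discrete mechanics [14], and are used in elastodynamics and contact mechanics [17]. They are valued for their observed long-time energy behavior, but even their linear stability is delicate.

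The closest earlier work is that of Fong, Darve and Lew [9]. For one degree of freedom and two rationally related time steps, they gave sufficient conditions for stability. From experiments, they conjectured that unstable time steps are dense, and they found most of these instabilities to be very weak. Rationally related steps form a null set, so this leaves open whether a typical choice of steps is stable or merely slowly unstable. To our knowledge, no set of stable steps of positive measure was known for interacting potentials.

We answer this question for generic linear systems. Fix any splitting of a positive definite stiffness matrix into $d$ symmetric terms. For almost every diagonal mass matrix, we prove that the fraction of step vectors in $(0,H)^d$ that are stable for all time tends to one as $H\to0$. For these steps, stability holds for all clock offsets, and every sufficiently weak positive dissipation gives decay at no less than half the continuous-time rate. The same holds for the linearized attitude estimator with almost all sensor weights.

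The scheme is a quasi-periodic linear system. The usual reducibility theorems assume analytic coefficients [5, 6] or sufficiently many derivatives, as in [1], and the number of derivatives needed grows with the number of frequencies. Our coefficients are Dirac combs, whose Fourier coefficients do not decay at all. We therefore replace Siegel's estimate for products of small divisors [16, 7] with a counting estimate, Proposition 2, which uses the fact that each force involves only one clock. Its proof uses the non-divergence theorem of Kleinbock and Margulis [12], together with slopes of filtered spaces in the manner of [8, 4]. The resummation of returns to a resonant site follows an idea found in [10], and prescribing the final frequencies in advance goes back to Moser [15].

Section 2 formulates the problem, and Section 3 derives the estimator. Section 4 proves the counting estimate, which Section 5 uses to construct Floquet solutions. The stability theorems are in Section 6, and Section 7 concludes.

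## 2. Problem formulation and Notation

### 2.1. Notation and Preliminaries

For $x\in\mathbb R^3$, $x^\times$ is the matrix of $y\mapsto x\times y$. The Lebesgue measure of a set $B$ is $|B|$; for a finite set, the same symbol denotes its cardinality. The covolume of a discrete subgroup of a Euclidean space is taken in its linear span. We use Minkowski's second theorem in the following form: the product of the successive minima of a lattice is at most its covolume times a constant depending on the dimension.

The next lemma is [12, Theorem 5.2]. Its regularity hypothesis holds because the squared covolumes below are polynomials of bounded degree [2, Section 3].

**Lemma 2.1.** *Let $\Gamma_0$ be a lattice in a $k$-dimensional Euclidean space $V$, and let $B\subset\mathbb R^p$ be a ball. Let $g(\xi)\in\mathrm{End}(V)$ depend linearly on $\xi$ and be invertible on the concentric ball $3^kB$. Suppose that*
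$$\sup_{\xi\in B}\operatorname{covol}(g(\xi)\Gamma)\ge c>0$$
*for every nonzero subgroup $\Gamma\subset\Gamma_0$. Then, for every $\delta>0$, the set of $\xi\in B$ for which $g(\xi)\Gamma_0$ has a nonzero vector shorter than $\delta$ has measure at most $C\delta^{\beta_0}|B|$. Here $\beta_0=\beta_0(k,p)>0$ and $C=C(k,p,c)$.*

### 2.2. The linear multi-rate scheme

Let $K_1,\dots,K_d$ be real symmetric $q\times q$ matrices whose sum $K$ is positive definite. Clock $j$ has period $h_j>0$ and offset $\tau_j\in\mathbb R$. The scheme with dissipation $\gamma\ge0$ is
$$
\begin{cases}
\dot x=v,\quad \dot v=-\gamma v,&\text{between sampling instants},\\
v(t^+)=v(t^-)-h_jK_jx(t),&t\in\tau_j+h_j\mathbb Z .
\end{cases}\tag{1}
$$
Simultaneous jumps are added. For $\gamma=0$ this is the linear AVI, in coordinates in which the mass matrix is the identity. Set
$$E=\tfrac12\left(|v|^2+x^TKx\right),\qquad \gamma_0=\sqrt{\lambda_{\min}(K)}.$$

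We call $(h_1,\dots,h_d)$ **uniformly stable** if, for all offsets, all solutions and all $t\ge t'$,
$$
\begin{aligned}
|E(t)-E(t')|&\le(\max_jh_j)^{1/6}E(t')&&\text{when }\gamma=0,\\
E(t)&\le4e^{-\gamma(t-t')/2}E(t')&&\text{when }0<\gamma\le\gamma_0 .
\end{aligned}\tag{2}
$$
The jumps commute, so transition matrices between non-sampling times depend continuously on the data. A violation of (2) therefore persists under small changes of the $K_j$ and $h_j$. In particular, uniform stability is a measurable condition.

### 2.3. Nondegenerate families

Let the matrices $K_j(w)$ be as above and depend real-analytically on $w$ in a connected open subset of a Euclidean space. The family is **nondegenerate** if, at some $w$, the $q$ non-leading coefficients of the characteristic polynomial of $K(w)$ have linearly independent gradients.

By analyticity, this then holds on an open set of full measure. At such a point the eigenvalues are simple, since all nearby monic real polynomials have only real roots. The eigenvalues can thus be used as $q$ of the local coordinates.

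**Lemma 2.2.** *If $b_1,\dots,b_p$ span $\mathbb R^q$, then $\sum_jw_jb_jb_j^T$ satisfies the gradient condition at some $w\in(0,\infty)^p$.*

*Proof.* Suppose $b_1,\dots,b_q$ are independent. Up to sign, the coefficients are
$$c_k(w)=\sum_{|I|=k}G_I\prod_{j\in I}w_j,$$
where the $G_I$ are Gram determinants. Take $w_j=t^j$ for $j\le q$ and $w_j=0$ otherwise. As $t\to0^+$, the matrix $(\partial\log c_k/\partial\log w_j)_{k,j\le q}$ tends to a triangular matrix with unit diagonal. Hence $\det(\partial c_k/\partial w_j)_{k,j\le q}$ is a nonzero polynomial. ∎

## 3. Multi-rate attitude estimator from the Lagrange-d'Alembert principle

Let the attitude $R\in\mathrm{SO}(3)$ obey $\dot R=R\Omega^\times$. Sensor $j$ measures a known inertial unit vector $e_j$ in the body frame at the times $\tau_j+h_j\mathbb Z$, and returns $u_j^m$. The gyro signal $\Omega^m$ is assumed to be available continuously. Without measurement errors, $u_j^m=R^Te_j$ and $\Omega^m=\Omega$.

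For an estimate with $\dot{\hat R}=\hat R\hat\Omega^\times$, put $v=\hat R(\Omega^m-\hat\Omega)$ and $Q=R\hat R^T$. With weights $w_j>0$, we use the energies of [11, 3], sampling each term of Wahba's cost on its own clock:
$$
\mathcal S=\int\frac12|v|^2dt-\sum_j\sum_{t\in\tau_j+h_j\mathbb Z}\frac{h_jw_j}{2}\,|e_j-\hat R(t)u_j^m(t)|^2 .
$$

**Proposition 1.** *The Lagrange-d'Alembert principle for $\mathcal S$ with dissipation torque $-\gamma v$ gives*
$$
\begin{cases}
\dot{\hat R}=\hat R(\Omega^m)^\times-v^\times\hat R,\quad\dot v=-\gamma v,&\text{between sampling instants},\\
v(t^+)=v(t^-)+h_jw_j\,e_j\times\hat Ru_j^m,&t\in\tau_j+h_j\mathbb Z.
\end{cases}\tag{3}
$$
*Without measurement errors, the dynamics of $(Q,v)$ do not depend on the true motion. Their linearization at $(I,0)$ is (1) with $K_j=w_j(I-e_je_j^T)$.*

*Proof.* A compactly supported variation $\delta\hat R=-\Sigma^\times\hat R$ gives $\delta v=\dot\Sigma+v\times\Sigma$. Hence
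$$\delta\mathcal S=\int v^T\dot\Sigma\,dt+\sum_j\sum_th_jw_j\Sigma^T(e_j\times\hat Ru_j^m).$$
Integrating by parts in $\delta\mathcal S-\int\gamma v^T\Sigma\,dt=0$ yields (3).

Without errors, $\dot Q=Qv^\times$ and $\hat Ru_j^m=Q^Te_j$. For $Q=\exp(x^\times)$ we have $e_j\times Q^Te_j=-(I-e_je_j^T)x+O(|x|^2)$. ∎

## 4. Counting chains of small divisors

Fix compact boxes $\mathcal V\subset[1,\infty)^d$ and $\mathcal O\subset(0,\infty)^q$. For $\nu\in\mathcal V$, $\omega\in\mathcal O$ and a small scale $h>0$, put
$$h_j=2\pi h/\nu_j,\qquad \mu_{\pm a}=\pm h\omega_a\quad(1\le a\le q).$$
In the time $t/h$, the $\nu_j$ are the clock frequencies, and the $\mu_a$ will be the Floquet frequencies. We assume $\mu_a\le1/10$. Constants $c,C$ may depend on the boxes but never on $h$.

### 4.1. Patterns

A **pattern** $\mathcal P$ of length $r$ has sites $0,\dots,r$. Site $i$ has a level $m_i\in\mathbb Z$ and a label $\sigma_i\in\{\pm1,\dots,\pm q\}$. The step from site $i-1$ to site $i$ has a color $j_i\in\{1,\dots,d\}$.

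A site is **small** if its level is negative. An **excursion** is a pair of small sites $i<i'$ such that every site strictly between them has level greater than $\max(m_i,m_{i'})$.

A vector $k\in\mathbb Z^r$ **fits** $\mathcal P$ if, for some $\lambda\in\mathbb R$, the numbers
$$y_i=\lambda+k_1\nu_{j_1}+\dots+k_i\nu_{j_i}-\mu_{\sigma_i}$$
satisfy
$$|y_i|\le e^{m_i}\ \text{ for all }i,\qquad y_i\ne y_{i'}\ \text{ for every excursion }(i,i').\tag{4}$$
Let $\mathcal N(\mathcal P)$ be the number of fitting vectors, and let $s$ be the number of small sites. Define the excess
$$X(\mathcal P)=\log\mathcal N(\mathcal P)-\sum_im_i+\min_im_i-2(s-1)^+|\log h|,\tag{5}$$
where $\log0=-\infty$ and $t^+=\max(t,0)$. Apart from the last term, it compares the count with the volume of the region cut out by the inequalities in (4). We will show that the excess is small for all patterns at once, for most $(\nu,\omega)$.

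### 4.2. Slopes of split subspaces

In this subsection we allow the additional colors $d+1,\dots,d+q$. For $\ell\in\mathbb R^r$, put $\ell_0=\ell_{r+1}=0$ and define
$$(\partial\ell)_i=\ell_i-\ell_{i+1}\quad(0\le i\le r),\qquad\|\ell\|^2=\sum_{i=0}^re^{2m_i}(\partial\ell)_i^2,$$
$$F_m=\{\ell:(\partial\ell)_i=0\text{ whenever }m_i>m\}.$$
A subspace $V\subset\mathbb R^r$ is **split** if it is spanned by integer vectors, each supported on steps of a single color. Put
$$\deg_0V=\sum_{m\in\mathbb Z}m\left[\dim(V\cap F_m)-\dim(V\cap F_{m-1})\right]=\max_I\sum_{i\in I}m_i.\tag{6}$$
The maximum runs over the sets $I$ of sites that index a nonzero maximal minor of a basis of $\partial V$. The equality follows by choosing $I$ greedily in order of decreasing level.

Let $\deg V=\deg_0V+|\log h|\dim V'$, where $V'$ is the part of $V$ supported on the additional colors. The **slope** of $V\neq0$ is $\deg V/\dim V$. Let $\vartheta$ be the least slope of a nonzero split subspace.

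**Lemma 4.1.** *If $\vartheta<0$, then some split subspace of slope $\vartheta$ contains the indicator vector $\mathbf 1_{(i,i']}$ of the steps of an excursion $(i,i')$.*

*Proof.* Among split subspaces of slope $\vartheta$, choose $V$ supported on an interval of steps $(i,i']$ of least length. We claim that $\mathbf 1_{(i,i']}\in V$ and that all interior levels exceed $\max(m_i,m_{i'})$. This is clear if $i'=i+1$.

Otherwise, let $c$ be an interior site of least level, and suppose the claim fails. Let $V_1$ be the part of $V$ supported on $(i,c]$, and let $V_2$ be the coordinate projection of $V$ onto $(c,i']$. Both are split, and their dimensions add up to that of $V$ in each color.

For $m\ge m_c$ the projection preserves $F_m$, so
$$\dim(V\cap F_m)\le\dim(V_1\cap F_m)+\dim(V_2\cap F_m).\tag{7}$$
For $m<m_c$, a nonzero element of $V\cap F_m$ is a multiple of $\mathbf 1_{(i,i']}$, and it forces $\max(m_i,m_{i'})\le m<m_c$. That would establish the claim. Thus $V\cap F_m=0$, and (7) holds for every $m$.

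Summation by parts in (6) gives $\deg V\ge\deg V_1+\deg V_2$. One of $V_1,V_2$ is therefore nonzero with slope $\vartheta$, which contradicts the choice of interval. This proves the claim.

The claim implies that $V\cap F_m=0$ for $m<\max(m_i,m_{i'})$. Hence $\max(m_i,m_{i'})\le\vartheta<0$, and $(i,i')$ is an excursion. ∎

### 4.3. Patterns of bounded length

**Lemma 4.2.** *Fix $r_0,\Lambda\ge1$. There are $C$ and $\beta_1=\beta_1(r_0,d,q)>0$ with the following property. For $T\ge C$ and all $(\nu,\omega)\in\mathcal V\times\mathcal O$ outside a set of measure at most $Ce^{-\beta_1T}$, every pattern of length at most $r_0$ satisfies*
$$X(\mathcal P)\le T+\Lambda^{-1}\max_i|m_i|.$$

*Proof.* The case of length zero is trivial. Fix a pattern of positive length.

*Changes of label as steps.* Give every site that is not small the label of the preceding small site. If none precedes it, use the label of the first small site, and if there are no small sites, use the label $1$. At a small site other than the first, the label changes from some $\sigma$ to some $\sigma'$. Make this change through two additional steps, with increments $\mu_\sigma$ and $-\mu_{\sigma'}$ and colors $d+|\sigma|$ and $d+|\sigma'|$. Give level $0$ to the two sites thereby inserted just before the small site.

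The extended pattern has length $r\le3r_0$, with $2(s-1)^+$ additional steps. Its excursions, its sum of levels and its least level are unchanged. A fitting vector gives values $|y_i|\le2e^{m_i}$, unchanged at small sites, and it is determined by the increments $z_i=y_i-y_{i-1}$.

Put $\xi=(1/\nu_1,\dots,1/\nu_d,1/\omega_1,\dots,1/\omega_q)$. Cover the range of $\xi$ by finitely many balls $B$ such that $3^{3r_0}B$ lies in the positive orthant. Let $g(\xi)$ be the diagonal matrix whose entry on a step of color $j$ is $\xi_j$ if $j\le d$, and $\xi_j/h$ otherwise. Every $\ell$ in the lattice $\mathcal L=g(\xi)\mathbb Z^r$ satisfies
$$\ell\cdot z\in\mathbb Z,\qquad|\ell\cdot z|=|\partial\ell\cdot y|\le C\|\ell\|.\tag{8}$$

*Covolumes.* All covolumes refer to $\|\cdot\|$. Let $\Gamma\subset\mathbb Z^r$ have rank $k$. Choose a basis in echelon form with respect to the order of the colors, and keep from each basis vector only its first nonzero color block. The resulting integer vectors are independent and span a split subspace $W$.

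The exterior product of the basis of $g(\xi)\Gamma$ is a polynomial in $\xi$. Its lexicographically leading coefficient is $h^{-\dim W'}$ times the exterior product of the truncated vectors. By the Cauchy–Binet formula, integrality and (6), this coefficient has norm at least $e^{\deg W}$. The coefficients of a polynomial of bounded degree are controlled by its supremum on $B$. Therefore
$$\sup_{\xi\in B}\operatorname{covol}(g(\xi)\Gamma)\ge ce^{k\vartheta}.\tag{9}$$

For an upper bound, classify split subspaces $V$ by the sets $I$ allowed in (6), by $\dim V'$, and by the interval indicators they contain. For each sequence of colors there are finitely many classes, independent of the levels and of $h$. Fix one representative of each class. For these representatives, the Cauchy–Binet formula gives
$$\operatorname{covol}(\mathcal L\cap V)\le Ce^{\deg V}.\tag{10}$$

Set $t=(T+\Lambda^{-1}\max|m_i|)/(3r)$. There are two cases, and which one occurs does not depend on $\xi$.

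*Case 1: $\vartheta\ge-t$.* By (9), Lemma 2.1 applies to $e^tg$. Outside a set of measure $Ce^{-\beta_0t}$, the successive minima $\delta_1,\dots,\delta_r$ of $\mathcal L$ are all at least $e^{-2t}$. The vector $z$ is determined by its products with independent lattice vectors realizing these minima. By (8), (10) and Minkowski's theorem,
$$\mathcal N(\mathcal P)\le\prod_i(1+C\delta_i)\le Ce^{2rt}e^{\deg\mathbb R^r}.$$
Since $\deg\mathbb R^r=\sum m_i-\min m_i+2(s-1)^+|\log h|$, we obtain $X(\mathcal P)\le3rt$ for large $T$.

*Case 2: $\vartheta<-t$.* Take $V$ from Lemma 4.1 and replace it by its representative. It is invariant under $g$, and Lemma 2.1 applies to $e^{-\vartheta}g|_V$. Outside a set of measure $Ce^{-\beta_0t/(2r)}$, every successive minimum of $\mathcal L\cap V$ is at least $e^{\vartheta-t/(2r)}$. Their product is at most $Ce^{\vartheta\dim V}$, so each is at most $Ce^{\vartheta+t/2}\le Ce^{-t/2}$.

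For large $T$, (8) now forces $\ell\cdot z=0$ on a basis of $V$. In particular,
$$y_{i'}-y_i=\mathbf 1_{(i,i']}\cdot z=0$$
for an excursion $(i,i')$. This contradicts (4), so $\mathcal N(\mathcal P)=0$.

There are at most $C(1+M)^{r_0+1}$ patterns with $\max|m_i|=M$. Summing the exceptional measures over all patterns completes the proof. ∎

### 4.4. Patterns of arbitrary length

**Proposition 2.** *For every $\eta>0$ there is $\beta_2=\beta_2(\eta,d,q)>0$ with the following property. For small $h$ and all $(\nu,\omega)\in\mathcal V\times\mathcal O$ outside a set of measure at most $Ch^{\beta_2}$, every pattern of every length satisfies*
$$X(\mathcal P)\le\eta\sum_{i=0}^r\left(|m_i|+|\log h|\right).\tag{11}$$

*Proof.* Put $C_1=6d+19$, choose an integer $N\ge2C_1/\eta$, and set
$$\Lambda=2^N,\qquad r_0=\Lambda+(\Lambda+1)(d+1),\qquad T=\frac{\eta|\log h|}{3\Lambda}.$$
We show that the conclusion of Lemma 4.2 for these values implies (11).

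Fix a pattern. For $T_0\in\{T,2T,\dots,2^{N-1}T\}$, let $T_l=\Lambda^lT_0$. Let $T(i)$ be the largest $T_l$ not exceeding $|m_i|$, or zero if there is none. As $T_0$ runs through its $N$ values, the nonzero values of $T(i)$ are distinct numbers of the form $2^kT\le|m_i|$. Their sum is at most $2|m_i|$. We can therefore fix $T_0$ so that
$$\sum_iT(i)\le\frac2N\sum_i|m_i|.\tag{12}$$

For an interval $I$ of sites, write $X(I)$ for the excess of the restricted pattern. Restrictions of fitting vectors still fit. We prove by induction on $l$ that, if $|m_i|<T_l$ on $I$, then
$$X(I)\le C_1\sum_{i\in I}T(i)+|I|\Big(2T_0+(d+2)\sum_{l'<l}e^{-T_{l'}}\Big).\tag{13}$$
We use repeatedly that $(s-1)^+$ is superadditive in $s$.

For $l=0$, choose the steps outward from a site $c$ of least level. Since $|y_i-y_c|\le2e^{m_i}$, the step reaching site $i$ has at most $1+4e^{m_i}\le5e^{m_i+T_0}$ values. This gives (13).

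Now suppose $|m_i|<T_{l+1}$ on $I$, and mark the sites with $|m_i|\ge T_l$. Let $p$ be their number. If $p=0$, the induction hypothesis applies.

Suppose next that $1\le p\le\Lambda$. The unmarked sites form at most $p+1\le2p$ maximal runs $G$. Every step within a run has $|k_i\nu_{j_i}|\le3e^{T_l}$. Replace each run by $d+1$ sites joined by one step of each color, that step being the sum of the steps of its color in $G$. Give the new sites the first label of $G$ and the level
$$m_G=\lceil T_l+\log(3|G|)\rceil\le3T_l+|G|e^{-T_l}.$$

This maps fitting vectors to fitting vectors of a compressed pattern of length at most $r_0$. Indeed, the inequalities in (4) hold by the choice of $m_G$. The endpoints of a compressed excursion have levels at most $-T_l$, while all removed sites have higher levels, so it was already an excursion of $I$.

A fitting vector for $I$ is determined by its compression and its restrictions to the runs. Compression does not decrease the least level, and $-\min_Gm_i\le T_l$ for each run. By Lemma 4.2, the compressed pattern has excess at most $2T_l+\sum_Gm_G$. Consequently,
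$$
\begin{aligned}
X(I)&\le\sum_GX(G)+(d+2)\sum_Gm_G+2pT_l+2T_l\\
&\le\sum_GX(G)+(6d+16)pT_l+(d+2)|I|e^{-T_l}.
\end{aligned}\tag{14}
$$

For general $p\ge1$, cut $I$ into $\lceil p/\Lambda\rceil$ intervals, each with between $1$ and $\Lambda$ marked sites. There are at most $p/\Lambda$ cuts. The step across a cut has at most $7e^{T_{l+1}}$ values, and each cut introduces one further term $-\min m_i\le T_{l+1}$. The cuts thus add at most $3T_{l+1}p/\Lambda=3pT_l$ to the excess. Together with (14) and the induction hypothesis for the runs, this proves (13) for $l+1$.

For small $h$, the last bracket in (13) is at most $3\Lambda T=\eta|\log h|$. Apply (13) to the whole pattern and use (12). ∎

## 5. Construction of Floquet solutions

Fix $\eta=1/100$ and $\varepsilon=h^{2/5}$. Call $(\nu,\omega)$ **good** if (11) holds and $\nu_1,\dots,\nu_d,\mu_1,\dots,\mu_q$ are rationally independent. Throughout this section, $(\nu,\omega)$ is good and $h$ is sufficiently small.

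Write $\omega^2=(\omega_1^2,\dots,\omega_q^2)$ and $\mathcal Z=\{\omega^2:\omega\in\mathcal O\}$. We consider symmetric matrices $K_j(\zeta)$ that are Lipschitz on a compact neighborhood of $\mathcal Z$ and satisfy
$$\sum_jK_j(\zeta)=\operatorname{diag}(\zeta).$$
Constants may now also depend on this family. Parameter vectors are measured in the maximum norm.

### 5.1. The scheme in Fourier variables

A site is now a pair $\alpha=(n,b)\in\mathbb Z^d\times\{1,\dots,q\}$. Let $J((n,b),(n',b'))=(K_j)_{bb'}$ if $n$ and $n'$ differ in the $j$-th coordinate and in no other, and let all remaining entries of $J$ vanish. Then $J$ is symmetric, with bounded entries and zero diagonal. For $\lambda\in\mathbb R$, put $\lambda_\alpha=\lambda+n\cdot\nu$ and
$$(\mathcal H(\lambda,\zeta)\psi)(\alpha)=(\lambda_\alpha^2-h^2\zeta_b)\psi(\alpha)-h^2(J\psi)(\alpha),\qquad\psi\in\ell^1.$$

Let $\theta_j(t)=\nu_j(t-\tau_j)/h$. If $\mathcal H(\lambda,\zeta)\psi=0$, then the continuous function
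$$x(t)=e^{i\lambda t/h}\sum_n\psi(n,\cdot)e^{in\cdot\theta(t)}\tag{15}$$
solves (1) with $\gamma=0$. To see this, use Poisson's formula
$$h_j\sum_k\delta(t-\tau_j-kh_j)=\sum_ke^{ik\theta_j(t)}.$$
It shows that $x$ satisfies the distributional form of (1). The double series in $n$ and $k$ converges absolutely against every test function, because $\psi\in\ell^1$.

### 5.2. Resummed expansion

The level of $(\lambda,b)$ is $\lceil\log||\lambda|-\mu_b|\rceil\in\mathbb Z\cup\{-\infty\}$. The level $m(\alpha)$ of the site $\alpha=(n,b)$ is that of $(\lambda_\alpha,b)$.

A path is a sequence of sites whose consecutive $n$-components differ in exactly one coordinate. It is **admissible** if it never returns to a site of negative level having visited only strictly higher levels in between.

We define denominators $D_b(\lambda)$ by downward recursion on the level. At nonnegative levels, set $D_b(\lambda)=\lambda^2-h^2\zeta_b$. For an integer $L\le-1$, call $\zeta$ **$L$-regular** if the denominators are defined at all levels above $L$ and satisfy there
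$$|D_b(\lambda)|\ge\tfrac12|\lambda^2-\mu_b^2|.\tag{16}$$
Every $\zeta$ is $(-1)$-regular for small $h$.

Let $\zeta$ be $L$-regular, and let $(\lambda,a)$ have level at most $L$. Put $o=(0,a)$ and $S=\{\alpha:m(\alpha)>L\}$. Define $\psi(o)=1$, let $\psi$ vanish outside $S\cup\{o\}$, and for $\alpha\in S$ set
$$\psi(\alpha)=\sum\ \prod_{i=1}^r\frac{h^2J(\alpha_{i-1},\alpha_i)}{D_{b_i}(\lambda_{\alpha_i})}.\tag{17}$$
The sum runs over all admissible paths $o=\alpha_0,\alpha_1,\dots,\alpha_r=\alpha$ with $\alpha_i=(n_i,b_i)\in S$ for $i\ge1$. Finally, put
$$f_{a,L}(\lambda,\zeta)=\lambda^2-h^2\zeta_a-h^2(J\psi)(o),\tag{18}$$
and define $D_a(\lambda)=f_{a,L}(\lambda,\zeta)$ when $(\lambda,a)$ has level exactly $L$. The reflection $n\mapsto-n$ shows that $f_{a,L}$ is even in $\lambda$. The next lemma justifies the recursion.

**Lemma 5.1.** *The sum of the absolute values of all terms in (17), over all $\alpha\in S$, is at most $\varepsilon$. Moreover,*
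$$\mathcal H(\lambda,\zeta)\psi=f_{a,L}(\lambda,\zeta)\mathbf 1_o+\chi,\qquad\|\chi\|_1\le\varepsilon he^L,\tag{19}$$
*where $\chi$ vanishes on $S\cup\{o\}$.*

*Proof.* We estimate at the same time the paths obtained by appending one last site outside $S\cup\{o\}$. For that site we use the denominator $he^L$.

To each path, attach the pattern with its colors and with levels
$$m_i=\max(m(\alpha_i),L)\quad(i\ge1),\qquad m_0=\min(-1,m_1,\dots,m_r).$$
Use the labels $\pm b_i$, according to the sign of $\lambda_{\alpha_i}$ (with $+$ at zero). The path is determined by this pattern and its integer steps.

These steps fit the pattern. The inequalities in (4) hold by construction. By rational independence, $y_i=y_{i'}$ would force $\alpha_i=\alpha_{i'}$. The root and a last site outside $S$ are visited only once, and admissibility excludes equality at the ends of every other excursion.

Let $s$ now count the small sites among $1,\dots,r$. A small site has $|\lambda_\alpha|<1/2$, so no two small sites are adjacent. Since the root is small, $s\le r/2$. Put
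$$A^\pm=\sum_{i\ge1}(\pm m_i)^+,\qquad A=A^++A^-.$$
As $|m_0|\le1+A$, Proposition 2 gives
$$\log\mathcal N\le A^+-A^-+2s|\log h|+\eta(2A+3r|\log h|).\tag{20}$$
For a pattern that occurs, $\mathcal N\ge1$, and (20) implies
$$A\le3A^++2r|\log h|.\tag{21}$$

By (16), the $i$-th factor in (17) is bounded by $Che^{-m_i}$ at a small site and by $Ch^2e^{-2m_i}$ at any other site. The total contribution of a pattern is therefore at most
$$
\begin{aligned}
\mathcal N\,C^rh^{2r-s}e^{A^--2A^+}
&\le C^rh^{2r-3s-3\eta r}e^{-A^++2\eta A}\\
&\le C^rh^{(1/2-9\eta)r}e^{-\eta A},
\end{aligned}
$$
where we used (20) and then (21). Summing over colors, labels, levels and $r\ge1$ gives at most $\sum_r(Ch^{0.41})^r\le\varepsilon$. This proves both estimates.

It remains to show that $\mathcal H\psi$ vanishes at each $\alpha=(n,b)\in S$. Expand $h^2(J\psi)(\alpha)$ by appending $\alpha$ to each path. The extended paths that are admissible contribute $D_b(\lambda_\alpha)\psi(\alpha)$. If $m(\alpha)\ge0$, all of them are admissible, and we are done.

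If $m(\alpha)<0$, each remaining path splits uniquely into an admissible path to $\alpha$ and a loop at $\alpha$ through higher levels that is admissible until its last step. Conversely, every such concatenation is admissible until its last step, because a forbidden return cannot straddle a site of lower level. By translation invariance and (18), the loops sum to $\lambda_\alpha^2-h^2\zeta_b-D_b(\lambda_\alpha)$. The two contributions thus add up to $(\lambda_\alpha^2-h^2\zeta_b)\psi(\alpha)$. ∎

**Lemma 5.2.** *Let $(\omega,\zeta,L,\lambda)$ and $(\omega',\zeta',L',\lambda')$ be two sets of data as above, with the same $h,\nu,a$. The corresponding values $f,f'$ of (18) satisfy*
$$
\begin{aligned}
&\left|f-f'-(\lambda^2-\lambda'^2)+h^2(\zeta_a-\zeta_a')\right|\\
&\qquad\le C\varepsilon h\left(|\lambda-\lambda'|+h|\zeta-\zeta'|+e^L+e^{L'}\right).
\end{aligned}\tag{22}
$$

*Proof.* By symmetry and (19), with all sums absolutely convergent,
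$$f-f'+\langle\psi',\chi\rangle-\langle\chi',\psi\rangle=\langle\psi',(\mathcal H-\mathcal H')\psi\rangle.$$
The terms with $\chi$ and $\chi'$ are bounded by $\varepsilon h(e^L+e^{L'})$.

The diagonal entry of $\mathcal H-\mathcal H'$ at $\alpha=(n,b)$ is
$$(\lambda-\lambda')(\lambda_\alpha+\lambda'_\alpha)-h^2(\zeta_b-\zeta'_b).$$
The root gives the explicit terms on the left of (22). On $S$, the equation $\mathcal H\psi=0$ gives $\lambda_\alpha^2|\psi(\alpha)|\le Ch^2$. Since $|\psi(\alpha)|\le1$, it follows that $|\lambda_\alpha\psi(\alpha)|\le Ch$, and likewise for $\psi'$. The other diagonal entries thus contribute at most $C\varepsilon(h|\lambda-\lambda'|+h^2|\zeta-\zeta'|)$.

Each off-diagonal term involves a site other than $o$, so these terms contribute at most $C\varepsilon h^2|\zeta-\zeta'|$ in total. ∎

### 5.3. Choice of the parameter

**Proposition 3.** *For every good $(\nu,\omega)$ there is $\zeta=\omega^2+O(\varepsilon)$ such that, for each $a$, the equation $\mathcal H(\mu_a,\zeta)\psi_a=0$ has a solution with*
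$$\|\psi_a-\mathbf 1_{(0,a)}\|_1\le\varepsilon.$$
*For two good pairs with the same $\nu$,*
$$|\omega^2-\omega'^2|\le(1+C\varepsilon)|\zeta-\zeta'|.\tag{23}$$

*Proof.* Write $f_L(\zeta)=(f_{a,L}(\mu_a,\zeta))_{a=1}^q$. We first note the implication
$$\zeta\text{ is }L\text{-regular and }|f_L(\zeta)|\le4\sqrt\varepsilon\,he^L\quad\Longrightarrow\quad\zeta\text{ is }(L-1)\text{-regular}.\tag{24}$$
Indeed, if $(\lambda,a)$ has level $L$, then evenness and (22) give
$$|D_a(\lambda)-(\lambda^2-\mu_a^2)|\le5\sqrt\varepsilon\,he^L,$$
whereas $|\lambda^2-\mu_a^2|\ge\mu_ae^{L-1}$.

Define
$$\zeta^{(-1)}=\omega^2,\qquad\zeta^{(L-1)}=\zeta^{(L)}+h^{-2}f_L(\zeta^{(L)}).$$
By (18) and Lemma 5.1, each iterate that is defined lies within $C\varepsilon$ of $\omega^2$. We claim that
$$\zeta^{(L)}\text{ is }L\text{-regular},\qquad|f_L(\zeta^{(L)})|\le\sqrt\varepsilon\,he^L.\tag{25}$$
For $L=-1$ this follows from $|f_{-1}(\omega^2)|\le C\varepsilon h^2$.

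Suppose (25) holds down to $L$. Summing the increments shows that $\zeta=\zeta^{(L-1)}$ satisfies
$$h|\zeta-\zeta^{(L')}|\le2\sqrt\varepsilon\,e^{L'}\tag{26}$$
for $L\le L'\le-1$. If $\zeta$ is $L'$-regular, then (22), (25) and (26) give $|f_{L'}(\zeta)|\le4\sqrt\varepsilon\,he^{L'}$. Applying (24) successively for $L'=-1,\dots,L$ shows that $\zeta$ is $(L-1)$-regular.

Now compare $(\zeta^{(L-1)},L-1)$ with $(\zeta^{(L)},L)$ in (22). The leading terms cancel by the definition of the iteration, so
$$|f_{L-1}(\zeta^{(L-1)})|\le C\varepsilon he^L\le\sqrt\varepsilon\,he^{L-1}.$$
This proves (25).

The iterates converge to some $\zeta$ that satisfies (26) for every $L'$. The same descent shows that $\zeta$ is regular at all levels and that $f_L(\zeta)\to0$ as $L\to-\infty$. For this $\zeta$ and $\lambda=\mu_a$, the vectors (17) are partial sums of a single absolutely convergent series. Their $\ell^1$ limit is the required $\psi_a$, by (19).

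Finally, apply (22) with $\lambda=h\omega_a$ and $\lambda'=h\omega_a'$, and let $L,L'\to-\infty$. We obtain
$$|(\omega^2-\omega'^2)-(\zeta-\zeta')|\le C\varepsilon\left(|\omega-\omega'|+|\zeta-\zeta'|\right),$$
which implies (23). ∎

## 6. Stability of the integrator and of the estimator

**Theorem 6.1.** *For all $d,q\ge1$ there is $\beta=\beta(d,q)>0$ with the following property. Let $K_1(w),\dots,K_d(w)$ be a nondegenerate family. Then, for almost every $w$ and almost every $\rho\in(0,\infty)^d$,*
$$\big|\{h\in(0,H):h\rho\text{ is not uniformly stable}\}\big|=o(H^{1+\beta})\qquad(H\to0).\tag{27}$$
*In particular, for almost every $w$,*
$$\lim_{H\to0}H^{-d}\,\big|\{(h_1,\dots,h_d)\in(0,H)^d\text{ uniformly stable}\}\big|=1.\tag{28}$$

*Proof.* Consider first a family $K_j(\zeta)$ as in Section 5. Take a good pair $(\nu,\omega)$, the parameter $\zeta$ from Proposition 3, and arbitrary offsets. We show that (2) holds.

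By (15), for each $a$ the undamped scheme has a solution $x$ that stays within $\varepsilon$ of $x^0(t)=e^{i\omega_at}\mathbf 1_a$ for all time. On an interval of length $\sqrt\varepsilon\ge h$, both $\dot x$ and $\dot x^0$ vary by $O(\sqrt\varepsilon)$. The mean of their difference on that interval has norm at most $2\sqrt\varepsilon$. Hence $\dot x-\dot x^0=O(\sqrt\varepsilon)$ uniformly in time.

Take real and imaginary parts. We obtain a matrix solution $Z$ of the undamped scheme and a fundamental matrix $Z_0$ of $\ddot x+\operatorname{diag}(\omega^2)x=0$, with $Z-Z_0=O(\sqrt\varepsilon)$. Since $Z_0^{-1}$ is bounded,
$$P(t):=Z(t)Z_0(t)^{-1}=I+O(h^{1/5})$$
uniformly in $t$. The substitution $(x,v)=P(t)(\tilde x,\tilde v)$ removes the jumps from (1) and gives
$$
\frac d{dt}\begin{pmatrix}\tilde x\\\tilde v\end{pmatrix}
=\left[\begin{pmatrix}0&I\\-\operatorname{diag}(\omega^2)&-\gamma I\end{pmatrix}+O(\gamma h^{1/5})\right]
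\begin{pmatrix}\tilde x\\\tilde v\end{pmatrix}.
$$

The function $\tilde E=\frac12(|\tilde v|^2+\sum_a\omega_a^2\tilde x_a^2)$ equals $(1+O(h^{1/5}))E$. It is constant when $\gamma=0$, which proves the first line of (2) for small $h$.

For $0<\gamma\le\gamma_0$, take the Lyapunov function $U=\tilde E+\frac\gamma2\tilde x^T\tilde v$. Uniformly in $\gamma$, as $h\to0$,
$$\left(\tfrac12-o(1)\right)\tilde E\le U\le\left(\tfrac32+o(1)\right)\tilde E,\qquad\dot U=-\gamma\left(1+O(h^{1/5})\right)U.$$
This proves the second line of (2).

Next, fix $h$ and $\nu$, and let $G_\nu\subset\mathcal Z$ consist of the $\omega^2$ for which $(\nu,\omega)$ is good. By (23), the corresponding parameters $\zeta$ form a set of outer measure at least $(1-C\varepsilon)|G_\nu|$. They lie in the $C\varepsilon$-neighborhood of the box $\mathcal Z$. Thus the $\zeta\in\mathcal Z$ for which (2) fails have measure at most $|\mathcal Z\setminus G_\nu|+C\varepsilon$.

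Let $B_h\subset\mathcal V\times\mathcal Z$ be the set of $(\nu,\zeta)$ for which (2) fails. Integrating in $\nu$ and using Proposition 2 gives $|B_h|\le Ch^{2\beta}$, where $2\beta=\min(\beta_2,2/5)$. By Fubini's theorem,
$$\int_0^1\mathbf 1_{B_h}(\nu,\zeta)\,h^{-1-\beta}\,dh<\infty$$
for almost every $(\nu,\zeta)$. This implies (27) for $\rho_j=2\pi/\nu_j$. The box $\mathcal V$ is arbitrary and (27) is invariant under scaling of $\rho$, so almost every $\rho$ is covered.

For a general nondegenerate family, almost every $w$ has a neighborhood with coordinates $(\zeta,w')$, where $\zeta$ lists the simple eigenvalues of $K(w)$. A smooth orthogonal change of basis diagonalizes $K$ there and preserves $E$. Apply the preceding argument for each fixed $w'$, and use Fubini's theorem and a countable cover. This proves (27).

Integrating over rays and using dominated convergence gives (28). ∎

**Corollary 6.2.** *Let $K_1^0,\dots,K_d^0$ be any real symmetric stiffness matrices with positive definite sum. For almost every positive diagonal mass matrix, the corresponding linear AVI satisfies (28), and satisfies (27) for almost every $\rho$. With one degree of freedom this holds for every mass.*

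*Proof.* Let $W=\operatorname{diag}(w)$ be the inverse mass matrix, so that $K_j(w)=W^{1/2}K_j^0W^{1/2}$. Let $b_a$ be the columns of $(\sum_jK_j^0)^{1/2}$. Then $K(w)$ has the same characteristic polynomial as $\sum_aw_ab_ab_a^T$, and Lemma 2.2 shows that the family is nondegenerate.

For $q=1$, rescaling time transfers the conclusion from one mass to every larger mass. It holds for arbitrarily small masses, hence for all. ∎

**Theorem 6.3.** *Suppose that the unit vectors $e_1,\dots,e_d$ are not all collinear and that there are no measurement errors. For almost every $w\in(0,\infty)^d$, there is a set of sampling periods of density one at the origin, in the sense of (28), with the following property. For all offsets and every $\gamma\in(0,\gamma_0]$, the error state $(Q,v)=(I,0)$ of the estimator (3) is locally exponentially stable, uniformly in the initial time and the true motion.*

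*Proof.* Put $A=\sum_jw_je_je_j^T$. Then $K=(\operatorname{tr}A)I-A$, which is positive definite because the $e_j$ are not all collinear.

If the $e_j$ span $\mathbb R^3$, the eigenvalues of $K$ are obtained from those of $A$ by an invertible linear map. The family is then nondegenerate by Lemma 2.2.

Otherwise, the $e_j$ span a plane with unit normal $n$, and (1) splits into two systems. The normal system is scalar, with $K_j=w_j$. The planar system has $K_j=w_j(n\times e_j)(n\times e_j)^T$. Both are nondegenerate by Lemma 2.2, and we intersect their sets of uniformly stable periods.

In either case, Theorem 6.1 gives uniform exponential stability of the linearization on a set of density one. Fix such periods and $\gamma\in(0,\gamma_0]$. Choose $t_*$ so that every linear transition over time $t_*$ contracts the energy norm by a factor of at most $1/4$. An interval of length $t_*$ contains a bounded number of jumps, so the nonlinear transition differs from the linear one by a uniformly quadratic remainder. It therefore contracts by a factor of at most $1/2$ near $(I,0)$, and the intermediate transitions are uniformly Lipschitz there. Independence of the true motion follows from Proposition 1. ∎

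**Remark 1.** The set of periods in Theorem 6.3 does not depend on $\gamma$, but the domain of attraction may. The results give no test for an individual step vector, and their constants are not uniform in $d$ or $q$. They are compatible with the conjecture of [9], since a dense set can have small measure.

## 7. Conclusion

For generic positive definite linear systems with any finite number of periodic clocks, most small sampling periods give a multi-rate variational scheme that is stable for all time. On these periods the energy is nearly conserved without dissipation, and arbitrarily weak dissipation gives exponential decay. For attitude estimation with generic weights and exact measurements, this recovers locally the continuous-time guarantee, without synchronizing the sensors or propagating their measurements.

The main ingredient is Proposition 2, which bounds the number of non-returning chains of small divisors essentially by a volume. Questions left open include the exceptional mass matrices, estimates uniform under mesh refinement, and invariant tori for the undamped nonlinear scheme.
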